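\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\setlist{itemsep=2pt,topsep=3pt}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\al}[1]{\alpha_{#1}}
\newcommand{\be}[1]{\beta_{#1}}
\newcommand{\ga}[1]{\gamma_{#1}}
\newcommand{\tr}{^{\mathsf T}}

\title{\bfseries 55 Additions at Rank 23 for $3\times3$ Matrix
  Multiplication:\\ A Hand Proof via Winograd's Identities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sidebottom, and independently Karunaratne and Idamekorala, showed that
two $3\times3$ matrices over any associative ring can be multiplied with
23 multiplications and 55 additions. Both proofs verify a
computer-generated program by machine. We give a short proof by hand.
After a cyclic exchange of the three matrices, the scheme separates into
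two overlapping copies of Winograd's $2\times2$ algorithm and a final
block of seven products. Correctness then follows from three one-line
identities, and the count $55=14+14+27$ can be read off the formulas. We
also recover the published split $13+14+28$, and show without a search
that both splits are minimal for their fixed integer linear forms when
the three sides are computed separately.
\end{abstract}

\section{Overview}\label{sec:overview}

\textbf{The 55-addition theorem follows from the identities behind
Winograd's $2\times2$ algorithm.} This note proves it from the ring
axioms alone.

\begin{theorem}[Sidebottom \cite{Sid}; Karunaratne--Idamekorala \cite{KI}]
\label{thm:main}
Over every associative ring, commutative or not, the product $AB$ of two
$3\times3$ matrices can be computed with 23 multiplications and 55
additions or subtractions, without a change of basis. Each
multiplication has a linear form in $A$ on the left and a linear form in
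$B$ on the right.
\end{theorem}

Both earlier proofs start from a decomposition found by Perminov
\cite{Per}. They obtain short programs for its three linear maps by
exhaustive search, one of them through the transposition principle, and
check the result by computer. The check consists of the 729 Brent
equations, and in \cite{Sid} also of a Lean proof.

We keep the decomposition and change which of its three maps is the
output. In this orientation the partial sums of the output have short
closed forms, and the computation falls into three blocks.

\begin{enumerate}
\item \textbf{The lower left $2\times2$ block of $AB$} is computed by
  Winograd's algorithm on the inner indices 1 and 3, with four ordinary
  products for the inner index 2. This takes 11 products.
\item \textbf{The corner entry $c_{33}$} comes from the same identities,
  applied to row 3 and the \emph{sum} of rows 1 and 2. This takes 5 more
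  products, and it leaves behind information about that sum.
\item \textbf{The other four entries} come from subtracting what the
  first block knows about row 2 from what the second knows about the
  sum. This takes 7 more products.
\end{enumerate}

The two input sides cost 14 additions each, and the three blocks cost 11,
5 and 11, so
\[
  \mathbf{23=11+5+7,\qquad 55=14+14+(11+5+11).}
\]
The whole proof is in \S\ref{sec:in} and \S\ref{sec:out}. It uses no
search, no transposition principle and no outside result. In
\S\ref{sec:results} we add hand proofs of the split $13+14+28$ and of
minimality for this scheme. The separate computational survey of the
Heule--Kauers--Seidl database in \cite{Sid} is neither used nor reproved.

\section{Notation and terminology}\label{sec:notation}

\begin{itemize}
\item \textbf{Matrices.} The inputs are $A=(a_{ij})$ and $B=(b_{ij})$.
  The program returns values $c_{ij}$, which we show to be the entries
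  of $AB$.
\item \textbf{Sides.} The two \emph{input sides} compute the left and the
  right factors of the products. The \emph{output side} computes the
  $c_{ij}$ from the products.
\item \textbf{Abbreviations.} We write
  \[
    x=a_{11}+a_{21},\qquad y=a_{13}+a_{23},\qquad g=b_{13}+b_{23}.
  \]
  These three sums occur only in the proof. The program never computes
  them.
\end{itemize}

\section{Cost model and history}\label{sec:model}

We use the model of \cite{Sid,KI}. Each side is a straight-line program
of sums and differences, each costing one \emph{addition}. Values can be
reused, and negation is free. Our program for Theorem~\ref{thm:main}
happens to need no negation. The counts below are for 23 products in this
model.

\begin{center}
\small
\begin{tabular}{@{}l c l@{}}
\toprule
year & additions & source \\
\midrule
1976 & 98 & Laderman \cite{Lad}, without shared sums \\
2024 & 62 & M\aa rtensson and Stankovski Wagner \cite{MW} \\
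2025 & 60 & Stapleton \cite{Sta} \\
2025 & 59 & M\aa rtensson, Stankovski Wagner and Stapleton \cite{MWS} \\
2025 & 58 & Perminov \cite{Per} \\
2026 & 56 & Sun \cite{Sun} \\
2026 & 55 & Sidebottom \cite{Sid}; Karunaratne and Idamekorala \cite{KI} \\
\bottomrule
\end{tabular}
\end{center}

The smaller count 51 of \cite{SP} leaves out the cost of changing basis,
so it belongs to a different model.

\textbf{What is borrowed.} The decomposition is Perminov's
\texttt{cn122}. The addition chains are those of \cite[Appendix~A]{Sid},
up to signs, relabelling and transposition. Sun \cite{Sun} had already
rotated a scheme cyclically, in order to save additions.
Lemma~\ref{lem:W} is Winograd's variant of Strassen's algorithm
\cite{Str,Win}. Sharing products between overlapping $2\times2$ problems
goes back to Hopcroft and Kerr \cite{HK}, who multiply a $3\times2$ by a
$2\times3$ matrix with 15 products. Our program also has 15 nonzero
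products when the middle column of $A$ and the middle row of $B$ vanish.
The closest work in spirit is that of Sedoglavic \cite{Sed}, who builds
Laderman's scheme from four copies of Winograd's.

\section{The input sides}\label{sec:in}

Each step below is one addition. Where it helps, the next column gives
the value of the step, found by substituting the earlier lines.
\[
\begin{array}{@{}l l @{\qquad} l l@{}}
\toprule
\text{step} & \text{value} & \text{step} & \text{value}\\
\midrule
\al1=a_{21}-a_{23} & &
  \be1=b_{11}-b_{12} & \\
\al2=a_{21}+a_{31} & &
  \be2=b_{11}+b_{31} & \\
\al3=\al2-a_{23} & a_{21}+a_{31}-a_{23} &
  \be3=\be2-b_{12} & b_{11}+b_{31}-b_{12}\\
\al4=\al3-a_{33} & &
  \be4=\be3-b_{32} & b_{11}+b_{31}-b_{12}-b_{32}\\
\al5=\al4-a_{13} & a_{21}+a_{31}-y-a_{33} &
  \be5=b_{33}-b_{32} & \\
\al6=\al2-\al5 & y+a_{33} &
  \be6=\be1+\be5 & b_{11}+b_{33}-b_{12}-b_{32}\\
\al7=\al5+a_{11} & x+a_{31}-y-a_{33} &
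  \be7=b_{11}-b_{13} & \\
\al8=a_{31}-\al7 & y+a_{33}-x &
  \be8=\be7-b_{23} & b_{11}-g\\
\al9=a_{32}-\al8 & &
  \be9=\be6-\be8 & b_{33}+g-b_{32}-b_{12}\\
\al{10}=\al8-a_{33} & y-x &
  \be{10}=\be9+b_{12} & b_{33}+g-b_{32}\\
\al{11}=a_{11}-a_{12} & &
  \be{11}=\be{10}+b_{32} & b_{33}+g\\
\al{12}=\al{11}+a_{21} & x-a_{12} &
  \be{12}=b_{22}-\be9 & \\
\al{13}=\al{12}-a_{23} & &
  \be{13}=\be8+b_{21} & \\
\al{14}=a_{22}-\al{12} & a_{12}+a_{22}-x &
  \be{14}=b_{31}-b_{33} & \\
\bottomrule
\end{array}
\]

\section{The output side (Winograd's identities)}\label{sec:out}

\begin{lemma}\label{lem:W}
For elements $p,q,r,u,v,w,t$ of a ring, put
\[
  G=(p+r-q)(u+v-w),\qquad H=(p+r)(u+v),\qquad K=(p-q)(u-w).
\]
Then
\begin{align}
  G+rw-K &= ru+(p+r-q)v, \label{W1}\\
  H-(G+rw-K) &= pu+qv, \label{W2}\\
  (pu+qv)-K-q(u+v-w-t) &= pw+qt. \label{W3}
\end{align}
\end{lemma}

\begin{proof}
We have $G-K=(p-q)v+r(u+v-w)$, which gives \eqref{W1}. Subtracting
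\eqref{W1} from $H$ gives \eqref{W2}. Finally,
$K+q(u+v-w-t)=p(u-w)+q(v-t)$, which gives \eqref{W3}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The boxes contain the rest of the program. Four products are used twice
and have names: $K_1,K_2,L_1,L_2$. Every other product appears once.

\medskip\noindent
\textbf{Block 1: 11 products, 11 additions.}
\[
\boxed{\begin{aligned}
 K_1&=\al1\be1, & L_1&=a_{31}b_{12},\qquad L_2=a_{33}b_{32},\\
 E&=\al3\be3+L_1, & c_{21}&=F+K_1+a_{22}b_{21},\\
 F&=\al2\be2-E, & c_{22}&=D+a_{22}b_{22},\\
 D&=F-a_{23}\be4,\qquad & c_{31}&=E-K_1-\al4b_{31}+a_{32}b_{21},\\
 && c_{32}&=L_1+L_2+a_{32}b_{22}.
\end{aligned}}
\]
Apply the lemma with $(p,q,r)=(a_{21},a_{23},a_{31})$ and
$(u,v,w,t)=(b_{11},b_{31},b_{12},b_{32})$. Here $G=\al3\be3$,
$H=\al2\be2$ and $K=K_1$, and the three identities read
\[
  E-K_1=a_{31}b_{11}+\al3b_{31},\qquad
  F+K_1=a_{21}b_{11}+a_{23}b_{31},\qquad
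  D=a_{21}b_{12}+a_{23}b_{32}.
\]
Since $\al3-\al4=a_{33}$, they show that $c_{31}$, $c_{21}$ and $c_{22}$
are correct. The formula for $c_{32}$ is the ordinary one.

\medskip\noindent
\textbf{Block 2: 5 products, 5 additions.}
\[
\boxed{\begin{aligned}
 K_2&=\al{10}\be5, & Q&=\al6\be{11}-P,\\
 P&=\al8\be{10}+L_2-K_2,\qquad & c_{33}&=P+\al7b_{13}+\al9b_{23}.
\end{aligned}}
\]
Apply the lemma with $(p,q,r)=(y,x,a_{33})$ and
$(u,v,w,t)=(b_{33},g,b_{32},b_{12})$. Here $G=\al8\be{10}$,
$H=\al6\be{11}$ and $K=K_2$, and the three identities read
\begin{equation}\label{B2}
  P=a_{33}b_{33}+\al8g,\qquad
  Q=yb_{33}+xg,\qquad
  Q-K_2-x\be9=yb_{32}+xb_{12}.
\end{equation}
Since $\al7+\al8=a_{31}$ and $\al9+\al8=a_{32}$, the first shows that
$c_{33}$ is correct.

\medskip\noindent
\textbf{Block 3: 7 products, 11 additions.}
\[
\boxed{\begin{aligned}
 S&=Q-D-\al{12}\be9, & c_{12}&=S-K_2+a_{12}\be{12},\\
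 T&=S+\al{13}\be6-K_1,\qquad & c_{11}&=T+a_{13}\be{14}+a_{12}\be{13},\\
 c_{13}&=T-\al{11}\be7, & c_{23}&=Q-c_{13}+\al{14}b_{23}.
\end{aligned}}
\]
Subtracting $D$ from the last identity in \eqref{B2} removes row 2 and
leaves
\[
  S-K_2=a_{11}b_{12}+a_{13}b_{32}+a_{12}\be9 .
\]
Since $\be9+\be{12}=b_{22}$, the entry $c_{12}$ is correct.

The product $K$ of the lemma does not depend on $v$. So \eqref{W3} holds
with the data of Block~1 when $v=b_{31}$ is replaced by $b_{33}$, and it
gives $D+K_1+a_{23}\be6=a_{21}b_{11}+a_{23}b_{33}$. Using
$\al{13}=\al{12}-a_{23}$ and $\be6-\be9=\be8=b_{11}-g$, we obtain
\begin{align*}
  T&=Q+\al{12}(\be6-\be9)-(D+K_1+a_{23}\be6)\\
   &=yb_{33}+xg+(x-a_{12})\be8-a_{21}b_{11}-a_{23}b_{33}\\
   &=a_{11}b_{11}+a_{13}b_{33}-a_{12}\be8 .
\end{align*}
Adding $a_{13}(b_{31}-b_{33})+a_{12}(\be8+b_{21})$ gives the correct
$c_{11}$. Subtracting $(a_{11}-a_{12})\be7$ instead gives
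\[
  c_{13}=a_{11}(b_{11}-\be7)+a_{12}(\be7-\be8)+a_{13}b_{33}
        =a_{11}b_{13}+a_{12}b_{23}+a_{13}b_{33}.
\]
Finally, $Q+\al{14}b_{23}=xb_{13}+(a_{12}+a_{22})b_{23}+yb_{33}$ is the
sum of the $(1,3)$ and $(2,3)$ entries of $AB$, so $c_{23}$ is correct.

\medskip\noindent
\textbf{Total.} There are $11+5+7=23$ products and $14+14+11+5+11=55$
additions. Each product has its $A$-factor on the left, and no step of
the proof exchanged two factors.
\end{proof}

\section{Results on the individual sides}\label{sec:results}

Theorem~\ref{thm:main} is now proved. The papers \cite{Sid,KI} also give
the split $13+14+28$ and show by search that it is minimal for their
linear forms. Both facts have short proofs too.

\begin{theorem}\label{thm:sides}
In the model of \S\ref{sec:model}:
\begin{enumerate}[label=(\alph*)]
\item A cyclic rotation of the scheme above multiplies $3\times3$
  matrices over every associative ring with 23 products and $13+14+28$
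  additions.
\item For both schemes, with their linear forms fixed over $\mathbb Z$,
  each side uses the least possible number of additions.
\end{enumerate}
\end{theorem}

Write $\ell(M)$ for the least number of additions that computes the
linear map given by an integer matrix $M$. We need the classical
transposition principle \cite[Ch.~13]{BCS}, which \cite{Sid,KI} also use.

\begin{lemma}\label{lem:T}
If $M$ is $m\times n$ and has no zero row or column, then
$\ell(M\tr)=\ell(M)+m-n$.
\end{lemma}

\begin{proof}
Draw an optimal program as an acyclic multigraph with signed edges. It
has a source for each input, a vertex for each addition, and a separate
sink for each output. Each entry of $M$ is a signed count of paths. A
vertex of in-degree $d\ge1$ costs $d-1$ additions, so the program costs
$\#\text{edges}-\#\text{vertices}+n$. Every input and every addition
leads to an output. Hence the reversed graph has exactly $m$ sources, and
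it computes $M\tr$ with $\ell(M)+m-n$ additions. Exchanging $M$ and
$M\tr$ gives the opposite inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sides}]
\textbf{(a)} Let $Z=(z_{ij})$ be a matrix of new variables. In
$\sum z_{ij}c_{ij}$, substitute the boxed formulas from last to first.
The coefficients that arise are computed by 13 additions:
\[
\begin{array}{@{}l l @{\qquad} l l@{}}
\toprule
\text{step} & \text{coefficient of} & \text{step} & \text{coefficient of}\\
\midrule
\ga1=z_{13}-z_{23} & c_{13},\ -\al{11}\be7 &
  \ga8=z_{22}-\ga3 & D,\ -a_{23}\be4\\
\ga2=\ga1+z_{11} & T,\ \al{13}\be6 &
  \ga9=\ga8+z_{21} & F,\ \al2\be2\\
\ga3=\ga2+z_{12} & S,\ -\al{12}\be9 &
  \ga{10}=z_{31}-\ga9 & E,\ \al3\be3\\
\ga4=\ga3+z_{23} & Q,\ \al6\be{11} &
  \ga{11}=\ga{10}+z_{32} & L_1\\
\ga5=z_{33}-\ga4 & P,\ \al8\be{10} &
  \ga{12}=z_{21}-z_{31} & \\
\ga6=\ga5+z_{12} & -K_2 &
  \ga{13}=\ga{12}-\ga2 & K_1\\
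\ga7=\ga5+z_{32} & L_2 & & \\
\bottomrule
\end{array}
\]
Each of the other eleven products has a coefficient $\pm z_{ij}$. Let
$U_m(A)V_m(B)$ be the $m$th product and $W_m(Z)$ its coefficient. By
\S\ref{sec:out}, we have the identity of integer polynomials
\[
  \sum_{m=1}^{23}U_m(A)\,V_m(B)\,W_m(Z)=\sum_{i,j,k}a_{ik}b_{kj}z_{ij}.
\]
Comparing coefficients of $a_{ik}$ expresses $(ZB\tr)_{ik}$ as a
combination of the 23 products $W_m(Z)V_m(B)$. This is an equality of
integer coefficients, so it holds in any ring if the $Z$-factors are kept
on the left. The input sides cost 13 and 14. The output side is the
transpose of the $23\times9$ matrix $U$, so by Lemma~\ref{lem:T} it costs
at most $14+14=28$. Passing from $B$ to $B\tr$ only relabels the inputs.

\medskip\noindent
\textbf{(b)} By Lemma~\ref{lem:T} it suffices to show that
$\ell(U)\ge14$, $\ell(V)\ge14$ and $\ell(W)\ge13$. Work with forms up to
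sign, and call a required form a \emph{target} if it is not a variable.
The targets are the $\alpha$'s other than $\al5$, the $\beta$'s other
than $\be8$, and the $\gamma$'s other than $\ga{12}$. Thus the three maps
have 13, 13 and 12 distinct targets, all with coefficients in
$\{0,\pm1\}$. If a bound failed, every addition for that map would
produce a new target from variables and earlier targets. We rule this out
for each map.

\emph{The map $U$.} The first target to involve $a_{13}$ would become a
variable or another target on setting $a_{13}=0$. The candidates are
$\al6,\dots,\al{10}$. The first becomes $a_{23}+a_{33}$, and the others
become forms with several terms that involve $a_{11}$ but not $a_{12}$.
But the remaining targets are $\al1,\dots,\al4$, which involve $a_{21}$
and not $a_{11}$, and $\al{11},\dots,\al{14}$, which involve $a_{12}$.

\emph{The map $V$.} Argue in the same way with $b_{23}$. The candidates
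are $\be9,\dots,\be{13}$. On setting $b_{23}=0$, each still involves
$b_{13}$ and one of $b_{33},b_{21}$. The only remaining target that
involves $b_{13}$ is $\be7=b_{11}-b_{13}$.

\emph{The map $W$.} Exactly one operand of $\ga{13}$ would involve
$z_{31}$, so it would be $z_{31}$, $\ga{10}$ or $\ga{11}$. The other
operand would be, respectively,
\[
  z_{21}-z_{11}-z_{13}+z_{23},\qquad z_{12}-z_{22},\qquad
  z_{12}-z_{22}+z_{32}.
\]
The only targets that avoid $z_{31}$ and involve $z_{21}$ or $z_{22}$ are
$\ga8$ and $\ga9$. Each of these involves both $z_{11}$ and $z_{22}$,
which none of the three displayed forms does.
\end{proof}

Negating the third column of $Z$ and the third row of $B\tr$ turns the
scheme of part~(a) into that of \cite[Appendix~A]{Sid}, up to signs and
numbering.

\section{Contributions}\label{sec:contrib}

\begin{itemize}
\item \textbf{A proof of the 55-addition theorem by hand.} Two
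  substitutions into Lemma~\ref{lem:W} and the short calculation of
  Block~3 replace the machine verification. The bound itself is due to
  \cite{Sid,KI}.
\item \textbf{A structural description of Perminov's decomposition}, as
  two overlapping Winograd blocks and seven further products.
\item \textbf{Minimality for this scheme without a search}, by one
  observation about each of its three linear maps.
\end{itemize}

\section{Reproduction}\label{sec:repro}

The table in \S\ref{sec:in} and the three boxes are the complete program.
The following example is not part of the proof, but it can be used to
test a transcription. For
\[
  A=\begin{pmatrix}1&2&3\\4&5&6\\7&8&10\end{pmatrix},\qquad
  B=\begin{pmatrix}2&-1&3\\5&7&-2\\1&5&6\end{pmatrix},\qquad
  AB=\begin{pmatrix}15&28&17\\39&61&38\\64&99&65\end{pmatrix},
\]
the intermediate values are
\begin{align*}
  (\al1,\dots,\al{14})&=(-2,11,5,-5,-8,19,-7,14,-6,4,-1,3,-3,2),\\
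  (\be1,\dots,\be{14})&=(3,3,4,-1,1,4,-1,1,3,2,7,4,6,-5),\\
  (E,F,D,P,Q,S,T)&=(13,20,26,74,59,24,18).
\end{align*}

\section{Future work}\label{sec:future}

Theorem~\ref{thm:sides} says nothing about other decompositions. Tomar,
Rousseau and Rudich \cite{TRR} report a computer search showing that
every rank-23 scheme over $\mathbb Z$ needs at least 50 additions. To our
knowledge it is still open whether 54 can be reached. One place to look
is among other ways of overlapping the two Winograd blocks.

\end{document}
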